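# Optimal Stopping between Full and No Information: The Price of an Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. sequence whose distribution belongs to a class $\Sigma$ is to be stopped close to its maximum. The minimax regret lies between the worst regret under full information and the minimax regret of rules based on ranks. We determine, up to constants, how large it can be given bounds $f\le s$ on these two quantities at all horizons. The bounds are assumed non-increasing and of at most polynomial decay; no extreme-value condition is imposed. When $nf(n)s(n)$ is non-decreasing, the answer is the geometric mean $\sqrt{f(n)s(n)}$. For power rates we find all attainable triples of exponents. For any class of distributions on $[0,1]$, the minimax regret tends to zero if and only if the full information regret does so uniformly. If, for such distributions, the full information regret is bounded by $\delta$ at one large horizon only, the worst minimax regret is asymptotic to $e^{-1}\ln\ln(1/\delta)/\ln(1/\delta)$ as $\delta\to0$.

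**Keywords:** optimal stopping, minimax regret, full information, partial information, relative ranks, prophet inequalities.

## 1 Introduction

**Background and problem formulation.** Let $X_1,\dots,X_n$ be i.i.d. integrable real random variables with distribution $G$, and put $M_n=\max_{t\le n}X_t$. The regret of a stopping rule $\tau\le n$, and the least regret when $G$ is known, are
$$\mathcal R_n[\tau;G]:=\mathrm E_G[M_n-X_\tau],\qquad D_n(G):=\inf_\tau\mathcal R_n[\tau;G].$$
For a class $\Sigma$, the three classical levels of information give three quantities:
$$\mathcal R_n^{\rm full}[\Sigma]:=\sup_{G\in\Sigma}D_n(G),\qquad \mathcal R_n^*[\Sigma]:=\inf_\tau\sup_{G\in\Sigma}\mathcal R_n[\tau;G],$$
and $\mathcal R_n^{\rm rank}[\Sigma]$, defined like $\mathcal R_n^*[\Sigma]$ but with the infimum taken over rules that observe only relative ranks. Clearly
$$\mathcal R_n^{\rm full}[\Sigma]\le\mathcal R_n^*[\Sigma]\le\mathcal R_n^{\rm rank}[\Sigma].\tag{1}$$

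The two ends of (1) have a long history. Kennedy and Kertz (1991) found the asymptotics of the full information value in each extreme-value domain of attraction. Rank-based rules were studied by Chow et al. (1964), Gusein-Zade (1966) and Gianini and Samuels (1976), among others.

The middle term has mostly been studied for parametric families: the uniform by Samuels (1981), the normal by Petruccelli (1985), and a one-parameter exponential-type family by Kim, Grebennikova and Perchet (2026). At the other extreme, Correa et al. (2019) proved that over all non-negative distributions no rule asymptotically secures more than the fraction $1/e$ of $\mathrm EM_n$, which ranks already secure. Mahdian et al. (2026) study worst-case additive regret in the secretary model.

The closest work is that of Goldenshluger and Zeevi (2022), who posed the minimax problem over nonparametric classes, with the regret divided by $\mathrm EM_n$. For certain subclasses of the Gumbel and reverse-Weibull domains they give a rank-based rule whose rate matches a full information lower bound up to logarithmic factors. Their approach therefore works when the two ends of (1) nearly coincide.

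In general the two ends are far apart. Two-point laws on $[0,1]$ have zero regret under full information, but the regret of rank-based rules stays bounded away from zero. For such classes it is not clear whether observing the values helps at all, or whether a problem that is asymptotically solvable with known $G$ remains so with unknown $G$. This paper addresses these questions without assumptions on the form of the class.

**Main contributions.** Fix an integer $b\ge1$. A *rate* is a non-increasing function $f:[1,\infty)\to(0,\infty)$ such that $x^bf(x)$ is non-decreasing. For rates $f\le s$ put
$$\varepsilon_n(f,s):=\max_{1\le m\le n}\ \min\bigg\{\frac mn\,s(n),\ \sqrt{\frac mn\,f(m)s(m)}\bigg\}.\tag{2}$$

1. If the two ends of (1) are bounded by rates $f\le s$ at all horizons, an explicit rule has regret $O(\varepsilon_n(f,s))$. For every such pair of rates there is a class on which this order cannot be improved.

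2. If the rank-based regret is of the order of a rate, it can be improved in order by observing the values exactly when it can be improved in order by knowing $G$. We also list all triples of power rates that occur in (1). Under an extra decay condition on $s$, the upper bound extends to relative regret.

3. For distributions on $[0,1]$ we treat a full information bound at a single horizon, and find the asymptotically exact minimax regret. It is only logarithmically small in that bound.

**Organization of the paper.** Section 2 constructs the stopping rule. Section 3 states the theorems, and Section 4 discusses their scope. The proofs are in Section 5.

**Notation and conventions.** Rules may be randomized. Atoms are allowed, and ties in rank are broken at random. Put $p(x)=1-G(x)$ and $Q(u)=\inf\{x:p(x)\le u\}$. We may take $X_t=Q(U_t)$ with i.i.d. uniform $U_t$, a smaller $U_t$ having a better rank. The relative and absolute ranks of $X_t$ are $R_t$ and $A_t$, and rank one is best. With $X_{(1)}\le\dots\le X_{(m)}$ the order statistics of a sample of size $m\ge 2$, set
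$$\Delta_m(G):=\mathrm E[X_{(m)}-X_{(m-1)}],\qquad g_k(y):=\mathrm E(M_k-y)_+ .$$
The positive constants $c,C$ depend at most on $b$ and may change from line to line. The symbol $\asymp$ means that the ratio of two sequences is bounded away from $0$ and $\infty$ over $n\ge2$.

## 2 The Proposed Stopping Rule

We first describe what ranks can achieve. For an integer $q\ge1$ let
$$\rho_{n,q}:=\min\Big\{t>n/2:\ R_t\le\Big\lceil\frac{(q+1)t}{n-t+1}\Big\rceil\Big\}.$$

**Proposition 1** *Let $n\ge2$.*

(i) *Every rank-based rule has regret at least $\Delta_n(G)/2$.*

(ii) *The $q$-th moment of the absolute rank selected by $\rho_{n,q}$ is bounded by a constant depending on $q$ only.*

(iii) *If $s$ is a rate and $\Delta_m(G)\le s(m)$ for $2\le m\le n$, then $\mathcal R_n[\rho_{n,b+1};G]\le Cs(n)$.*

The existence of rules with bounded rank moments is classical; see Chow et al. (1964) and Gianini and Samuels (1976). A short proof is included for completeness.

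Our main rule has two parameters, a training length $r\le n/100$ and a margin $\varepsilon\ge0$. Put
$$\theta=r/n,\qquad K_0=4b+12,\qquad K=\lceil K_0\log_2(1/\theta)\rceil,\qquad k=\lceil\sqrt{rn}\,\rceil,$$
and suppose that $K\le r$. Split $\{1,\dots,n\}$ into consecutive blocks $I_0,\dots,I_4$ of lengths $r,\ n-3r-k,\ k,\ r,\ r$. The rule $\tau(r,\varepsilon)$ performs the following steps until it stops.

1. Pass over $I_0$. Let $Z$ and $Z'$ be its $K_0$-th and $K$-th largest values. Call the sample *steep* if $Z-Z'>\varepsilon$.
2. Let the *search period* be $I_1$ if the sample is steep, and $I_1\cup I_2$ otherwise. Stop at the first $t$ in this period with
$$(t-r)(X_t-Z)>n\varepsilon.\tag{3}$$
3. If the sample is steep, stop at the first $t\in I_2$ with $X_t\ge Z$.
4. Stop at the first $t\in I_3$ with $X_t\ge Z'$.
5. Apply $\rho_{r,2b+2}$ to the observations in $I_4$ alone.

**Remark 1** Criterion (3) is the heart of the rule. Since the position of the maximum is uniform, the expected excess over $Z$ lost by rejecting it is $O(\varepsilon)$ for every $G$. Steps 3–5 secure a value of about $Z$ when the search finds nothing.

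The difficulty is to bound the loss from stopping too early. The next result does this in terms of the full information regret.

**Proposition 2** *Let $Y_1,\dots,Y_n$ be i.i.d., non-negative and integrable, with $\mathrm P\{Y_1>0\}\le w$, where $1/n\le w\le1/8$. Let $D_m,\Delta_m,g_m$ refer to their law, and suppose that*
$$mD_m\le\Gamma_1,\qquad mD_m\Delta_m\le\Gamma_2\qquad\text{for all integers } m\in[1/(4w),\,n].$$
*For $B>0$ let $\sigma=\min\{i\le n:iY_i>B\}$, with $\min\emptyset=\infty$. Then, with an absolute constant $C$,*
$$\mathrm E[g_n(Y_\sigma);\,\sigma\le n]\le C\,(\Gamma_1w+\Gamma_2/B).$$

The proof shows that a small full information regret forces the upper tail to consist, up to small errors, of a single gap. An observation above the gap can be accepted safely. Observations inside the gap are rare, and (3) rarely accepts them.

**Proposition 3** *Let $f\le s$ be rates, $n\ge n_0(b)$ and $n^{1/(2b+2)}\le r\le n/100$. Suppose that $\Delta_m(G)\le s(m)$ for $2\le m\le n$.*

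(i) *For every $\varepsilon\ge0$, $\ \mathcal R_n[\tau(r,\varepsilon);G]\le C(K/\theta)^{b+1}s(n)$.*

(ii) *Let $\varepsilon=\theta s(n)$. If also $D_m(G)\le f(m)$ for $m\le n$, and*
$$mf(m)s(m)\le n\varepsilon^2\qquad\text{for } m=r,\dots,n,\tag{4}$$
*then $\mathcal R_n[\tau(r,\varepsilon);G]\le C\varepsilon$.*

## 3 Main Results

**Upper bound for an arbitrary class.**

**Theorem 1 (upper bound)** *Let $f\le s$ be rates, and let $\Sigma$ be any class of integrable distributions with*
$$\mathcal R_m^{\rm full}[\Sigma]\le f(m),\qquad\mathcal R_m^{\rm rank}[\Sigma]\le s(m),\qquad m\le n.$$
*If $n\ge n_0$, where $n_0$ depends only on $b$ and $s(1)/f(1)$, then*
$$\mathcal R_n^*[\Sigma]\le C\varepsilon_n(f,s).$$
*The bound is attained by a rule that depends only on $n,b,f,s$.*

If $xf(x)s(x)$ is non-decreasing, the maximum in (2) is attained at $m=n$, and $\varepsilon_n(f,s)=\sqrt{f(n)s(n)}$.

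**Example 1** Let $\Sigma$ be any class on $[0,1]$ with full information regret $O(n^{-\alpha})$. Take $s$ constant. The minimax regret is $O(n^{-\alpha/2})$ if $\alpha\le1$, and $O(n^{-\alpha/(1+\alpha)})$ if $\alpha\ge1$.

**Example 2** If $f(x)=(\ln ex)^{-\alpha}$ and $s(x)=(\ln ex)^{-\beta}$ with $0\le\beta\le\alpha$, then $\varepsilon_n(f,s)\asymp(\ln n)^{-(\alpha+\beta)/2}$.

**Corollary 1 (when observing the values helps)** *Suppose that $\mathcal R_m^{\rm rank}[\Sigma]\le s(m)$ for all $m$, where $s$ is a rate. Then*
$$\mathcal R_n^*[\Sigma]=o(s(n))\quad\Longleftrightarrow\quad\mathcal R_n^{\rm full}[\Sigma]=o(s(n)).$$
*In particular, for every class on $[0,1]$, $\mathcal R_n^*[\Sigma]\to0$ if and only if $\mathcal R_n^{\rm full}[\Sigma]\to0$.*

**Sharpness.** In the spirit of the maxisets of Kerkyacharian and Picard (2002), consider all distributions compatible with two given rates.

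**Definition 1** *The class $\Sigma(f,s)$ consists of all integrable $G$ with $D_m(G)\le f(m)$ and $\Delta_m(G)\le s(m)$ for every $m\ge2$.*

**Theorem 2 (exact minimax rate)** *For rates $f\le s$ and $\Sigma=\Sigma(f,s)$,*
$$\mathcal R_n^{\rm full}[\Sigma]\asymp f(n),\qquad\mathcal R_n^*[\Sigma]\asymp\varepsilon_n(f,s),\qquad\mathcal R_n^{\rm rank}[\Sigma]\asymp s(n).$$
*The same holds for the subclass of continuous distributions on $[0,\infty)$.*

Since $\varepsilon_n(f,s)\ge\sqrt{f(n)s(n)}$, the minimax regret over this class is of strictly larger order than the full information regret whenever $f=o(s)$. This loss is due to not knowing $G$.

**Corollary 2 (all attainable exponents)** *Let $\alpha,\beta,\gamma\ge0$. There is a class with*
$$\mathcal R_n^{\rm full}[\Sigma]\asymp n^{-\alpha},\qquad\mathcal R_n^*[\Sigma]\asymp n^{-\gamma},\qquad\mathcal R_n^{\rm rank}[\Sigma]\asymp n^{-\beta}$$
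*if and only if $\beta\le\alpha$ and*
$$\beta+\frac{\alpha-\beta}{\max\{2,\,1+\alpha+\beta\}}\le\gamma\le\alpha.\tag{5}$$

**Relative regret.** For non-negative observations with positive mean, the relative regret is $\mathcal R_n[\tau;G]/\mathrm E_GM_n$. The scale of $G$ must now be learned as well.

**Corollary 3 (relative regret)** *Let $\Sigma$ be a class of such distributions. Suppose that the relative versions of $\mathcal R_m^{\rm full}[\Sigma]$ and $\mathcal R_m^{\rm rank}[\Sigma]$ are bounded for all $m$ by rates $f\le s$ satisfying*
$$s(n^a)\ln\frac{2s(n)}{f(n)}\to0\qquad\text{for every }a>0.\tag{6}$$
*Then the minimax relative regret over $\Sigma$ is $O(\varepsilon_n(f,s))$.*

Condition (6) holds for the rates $x^{-\alpha},x^{-\beta}$, and for those of Example 2, whenever $\beta>0$.

**A bound at a single horizon.** Theorem 1 uses the full information regret at horizons below $n$. The next result gives the exact guarantee when only horizon $n$ is controlled.

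**Theorem 3 (single horizon)** *Let $\Sigma_{n,\delta}$ be the class of distributions on $[0,1]$ with $D_n(G)\le\delta$. As $\delta\to0$, uniformly in $n\ge\ln^6(1/\delta)$,*
$$\mathcal R_n^*[\Sigma_{n,\delta}]=\Big(\frac1e+o(1)\Big)\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}.$$

## 4 Discussion

**Knowledge of the rates.** The rule depends on $f$ and $s$, and some such dependence is unavoidable. Let $0<\alpha<\alpha'\le1$, and suppose that a rule has regret $O(n^{-\alpha'/2})$ on $\Sigma(x^{-\alpha'},1)$. Apply (14) below with $m=n$ and $h$ a large multiple of $n^{-\alpha'/2}$. The law $G_0$ there belongs to both classes. Hence the rule has regret at least of order $\min\{1,n^{\alpha'/2-\alpha}\}$ on $\Sigma(x^{-\alpha},1)$, which is larger than the minimax rate $n^{-\alpha/2}$.

**The role of scale.** Condition (6) cannot simply be omitted. The proof of Theorem 3.2 of Correa et al. (2019) uses laws with an atom of mass $n^{-2}$ at a point $u$ and all other mass in $[0,u/n^3]$. Waiting for $u$ gives relative regret at most $1/m$ at every horizon $m$. Yet that proof shows that the minimax relative regret over these laws is at least $1-1/e-o(1)$.

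**Individual classes.** Theorem 1 is the best bound that follows from the rates of the two ends of (1). It does not give the minimax rate of each particular class. By Corollary 2, the two ends do not determine that rate.

## 5 Auxiliary Results and Proofs

### 5.1 Auxiliary results and facts

**Maxima and spacings.** Integration over levels gives
$$g_k(y)=\int_y^\infty[1-(1-p)^k]\,dx,\qquad\Delta_m=\int mp(1-p)^{m-1}dx=m(\mathrm EM_m-\mathrm EM_{m-1}).\tag{7}$$

(F1) The function $g_k(y)$ is non-increasing and 1-Lipschitz in $y$, and non-decreasing in $k$. The ratio $g_k(y)/k$ is non-increasing in $k$.

(F2) If $p(y)\le1/k$, then $g_k(y)\ge kg_1(y)/2$. If also $k\ge2$, then $g_k(y)\le kg_1(y)\le e\Delta_k$.

(F3) Replacing $X$ by $(X-z)_+$ increases neither $\Delta_m$ nor $D_m$. Indeed, the map is a monotone contraction, and a rule for $X$ is a randomized rule for $(X-z)_+$.

**Ranks.** The relative ranks are independent, and $R_t$ is uniform on $\{1,\dots,t\}$. The vector of ranks is independent of the order statistics. As in Goldenshluger and Zeevi (2022), this independence converts bounds on ranks into bounds on regret.

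Suppose that an observation has rank $l$ in a fixed set of $t$ observations. One further observation raises its rank with probability $l/(t+1)$. By induction, given the ordering of the set, its absolute rank $A$ satisfies
$$\mathrm EA^q\le\mathrm E\prod_{i=0}^{q-1}(A+i)=\prod_{i=0}^{q-1}\frac{(l+i)(n+1+i)}{t+1+i}\le q!\,\Big(\frac{l\,n}{t}\Big)^q.\tag{8}$$

**Lemma 1** *Let $1\le k<m$ and $\varphi_k(y)=\min\{g_k(y),\mathrm E(y-M_k)_+\}$.*

(i) *$D_m\ge\mathrm E\varphi_k(M_{m-k})$.*

(ii) *If $kp(z)\le1/2$ and $y>z$, then $\mathrm E(y-M_k)_+\ge(y-z)/2$.*

(iii) *If, in addition, $k\le m/2$ and $y\le y'$, then*
$$D_m\ge\tfrac12(1-p(y'))^m\ \mathrm P\{X_t\in[y,y']\text{ for some }t\le m\}\ \min\{g_k(y'),\tfrac12(y-z)\}.$$

*Proof.* Let $M$ and $M'$ be the maxima of the first $m-k$ and the last $k$ observations. The loss is at least $(M'-M)_+$ on $\{\tau\le m-k\}$, and at least $(M-M')_+$ on the complement. This event and $M$ are jointly independent of $M'$, which gives (i).

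Part (ii) follows from $\mathrm P\{M_k\le z\}\ge1/2$.

For (iii), restrict the expectation in (i) to $\{y\le M\le y'\}$. With $\pi=\mathrm P\{y\le X_1\le y'\}$, this event has probability at least $(1-p(y'))^m[1-(1-\pi)^{m/2}]$. The bracket is at least $\frac12[1-(1-\pi)^m]$. ∎

**Lemma 2** *If $s$ is a rate and $\Delta_m\le s(m)$ for $2\le m\le n$, then $\mathrm E[X_{(n)}-X_{(n-l+1)}]\le Cl^{b+1}s(n)$ for $1\le l\le n$.*

*Proof.* Put $m=\max\{2,\lfloor n/(4l)\rfloor\}$, so that $m\ge n/(8l)$. Suppose that exactly $N\in[1,l-1]$ of the $n$ observations exceed $x$. Consider the conditional probability that exactly one of the first $m$ does.

For $m=2$ it equals $2N(n-N)/[n(n-1)]$. Otherwise it is at least $(mN/n)[1-(m-1)(N-1)/(n-1)]$. In both cases it is at least $m/(2n)$. Integrating over $x$ gives
$$\mathrm E[X_{(n)}-X_{(n-l+1)}]\le\frac{2n}m\Delta_m\le2(8l)^{b+1}s(n).\qquad∎$$

### 5.2 Proofs

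**Proof of Proposition 1.** For $n\ge2$, a rank-based rule selects the best observation with probability at most $1/2$; this is the classical secretary problem [see Gilbert and Mosteller (1966)]. Independence of ranks and order statistics gives (i).

For (ii), write $k=n-t+1$, and note that $k\le t$ for $t>n/2$. Having reached $t$, the rule stops with probability between $\min\{1,(q+1)/k\}$ and $2(q+1)/k$. It therefore reaches $t$ with probability at most
$$\exp\Big\{-(q+1)\sum_{i=k+1}^{\lceil n/2\rceil}\frac1i\Big\}\le\Big(\frac{4k}n\Big)^{q+1}.$$
Given a stop at $t$, (8) bounds the $q$-th moment of the rank by $q!\,[2(q+1)n/k]^q$. Each $t$ thus contributes at most $C_q/n$, which proves (ii).

Part (iii) follows from (ii) and Lemma 2. ∎

**Proof of Proposition 2.** Here $p(x)=\mathrm P\{Y_1>x\}$, and all constants are absolute. Put $H=g_n(0)$, so that $g_n(Y_\sigma)\le H$.

$1^0$. *The tail has essentially one gap.* Let $J\ge0$ be the least integer with $2^J/n\ge w$. For $0\le j\le J$ define
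$$u_j=2^{J-j}/n,\qquad m_j=\lfloor1/u_j\rfloor,\qquad x_j=\inf\{x\ge0:p(x)\le u_j\},$$
and let $x_{J+1}=x_{J+2}=\infty$ and $g_n(\infty)=0$. Then $x_0=0$, $w\le u_0\le2w$, $m_j\ge4$, $m_ju_j\ge1/2$ and $D_{m_j}\le2\Gamma_1u_j$.

Put $\ell_j=u_j^{-1}\int_{x_j}^{x_{j+1}}p\,dx$. Then
$$\ell_j\le x_{j+1}-x_j\le2\ell_j\quad(j<J),\qquad g_n(x_j)\le2\sum_{i\ge j}\ell_i.\tag{9}$$

Suppose that $i\le j-2$ and $\ell_i>0$. Apply Lemma 1(iii) with
$$m=m_j,\qquad k=\lfloor1/(2u_i)\rfloor,\qquad(z,y,y')=(x_i,x_{i+1},x_j).$$
We have $\mathrm P\{x_{i+1}\le Y_1\le x_j\}\ge u_{i+1}-u_j\ge u_j$ and $(1-p(x_j))^m\ge1/4$. By (F2), $g_k(x_j)\ge\ell_ju_j/(8u_i)$. Hence, for an absolute constant $C_1$,
$$\min\{\ell_ju_j/u_i,\ \ell_i\}\le C_1\Gamma_1u_j.$$

Call $i$ *large* if $\ell_i>C_1\Gamma_1u_i$. We have shown that
$$i\text{ large and }j\ge i+2\quad\Longrightarrow\quad\ell_j\le C_1\Gamma_1u_i.$$
The indices that are not large contribute at most $2C_1\Gamma_1u_0$ to $\sum_i\ell_i$. If no index is large, then $H\le C\Gamma_1w$ and we are done.

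Otherwise list the large indices as $j=j_1<j_2<\cdots$. For $\nu\ge3$ we have $\ell_{j_\nu}\le C_1\Gamma_1u_{j_{\nu-2}}$. Also $\ell_{j_2}\le C_1\Gamma_1u_j$ unless $j_2=j+1$. Therefore
$$\sum_{i\notin\{j,j+1\}}\ell_i\le5C_1\Gamma_1u_0.$$
Put $y_0=x_j$ and $y_1=x_{j+2}$. By (9), both $y_0$ and $g_n(y_1)$ are at most $20C_1\Gamma_1w$. The assertion is trivial if $H\le320C_1\Gamma_1w$, so we assume from now on that
$$y_0\le H/16,\qquad g_n(y_1)\le H/16.$$

$2^0$. *Reduction to one horizon.* Write $u=u_j$, $m=m_j$ and $k=\lfloor m/2\rfloor$. There are two cases.

(a) $j+2\le J$. Then $p>u/4$ on $[0,y_1)$, and $y_1\ge H-g_n(y_1)>H/2$.

(b) $j+2>J$. Then $n\le4m$.

In either case
$$g_n(y)\le Cg_k(y)+g_n(y_1),\qquad y\ge0.\tag{10}$$
In case (a) this holds because $\mathrm P\{M_k>x\}\ge c$ for $x<y_1$. In case (b) it follows from (F1).

Since $g_n(H/4)\ge3H/4$ and $p(H/4)\le p(y_0)\le1/m$, (10) and (F2) give
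$$cH\le g_k(H/4)\le e\Delta_m.\tag{11}$$

$3^0$. *Stopping above $H/4$.* For $y>H/4$, Lemma 1(ii) with $z=y_0$ gives $\mathrm E(y-M_k)_+\ge3H/32\ge cg_k(y)$. Apply Lemma 1(i), keeping only the event that exactly one of the $m-k$ observations exceeds $H/4$. This yields
$$D_m\ge cm\,\mathrm E[g_k(Y_1);\,Y_1>H/4].$$
Given $\{\sigma=i,\ Y_i>H/4\}$, the law of $Y_i$ is that of $Y_1$ conditioned to exceed $\max\{H/4,B/i\}$. Since $g_k$ is non-increasing,
$$\mathrm E[g_k(Y_\sigma);\,\sigma\le n,\ Y_\sigma>H/4]\le\frac{\min\{1,np(H/4)\}}{p(H/4)}\,\mathrm E[g_k(Y_1);\,Y_1>H/4].$$
The fraction is at most $8m$ in both cases (a) and (b). By (10), stopping above $H/4$ contributes at most $CD_m+g_n(y_1)\le C\Gamma_1w$.

$4^0$. *Stopping at or below $H/4$.* Let $k'=\lfloor1/(2u_0)\rfloor\le k$. By (F1) and (11), $g_{k'}(H/4)\ge cHu/w$. Lemma 1(iii), applied with $k'$, $z=0$ and $y'=H/4$, gives for $0<y\le H/4$
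$$\mathrm P\{Y_i\in[y,H/4]\text{ for some }i\le m\}\le C\Big(\frac{D_m}y+\frac{\Gamma_1w}H\Big).\tag{12}$$

For $l\ge0$ consider the event $\{lm<\sigma\le(l+1)m,\ Y_\sigma\le H/4\}$. It requires that $y:=B/[(l+1)m]<H/4$, and that an observation with index in $(lm,(l+1)m]$ lies in $[y,H/4]$.

In case (b), only $l\le3$ is possible. In case (a), the event also requires $Y_i\le H/2$ for all $i$ with $(l+1)m/2<i\le lm$, since otherwise $iY_i>B$. This requirement concerns earlier observations, and its probability is at most
$$(1-u/4)^{(l-1)_+m/2}\le Ce^{-l/16}.$$
In both cases (12) gives
$$\mathrm P\{\sigma\le n,\ Y_\sigma\le H/4\}\le C\sum_{l\ge0}e^{-l/16}\Big(\frac{(l+1)mD_m}B+\frac{\Gamma_1w}H\Big).$$
Multiplying by $H$ and using $H\le C\Delta_m$, we obtain a contribution of at most $C(\Gamma_2/B+\Gamma_1w)$. ∎

**Proof of Proposition 3.** Write $\tau=\tau(r,\varepsilon)$ and $n_1=|I_1|\ge3n/4$. For $n\ge n_0(b)$ we have $K\le r/32$. Let $V$ and $V'$ be the $K_0$-th and $K$-th smallest of the $U_t$, $t\in I_0$. Then $p(Z)\le V$ and $p(Z')\le V'$.

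$1^0$. *A crude bound.* Let $W$ be the larger of two absolute ranks: that of $Z'$, and that of the observation which step 5 would select. It is a function of the ranks, and always $X_\tau\ge X_{(n-W+1)}$. By (8) and Proposition 1(ii), $\mathrm EW^{2b+2}\le C(K/\theta)^{2b+2}$.

For any event $\mathcal E$ determined by the ranks, Lemma 2 and the Cauchy–Schwarz inequality give
$$\mathrm E[M_n-X_\tau;\,\mathcal E]\le Cs(n)(K/\theta)^{b+1}\,\mathrm P(\mathcal E)^{1/2}.\tag{13}$$
This proves (i). From now on we assume the conditions of (ii).

$2^0$. *Exceptional events.* Let $\mathcal E_1$ be the event that $Z$ outranks all of $I_1$, or $Z$ outranks all of $I_2$, or $Z'$ outranks all of $I_3$. By exchangeability,
$$\mathrm P(\mathcal E_1)\le2(r/k)^{K_0}+2^{-K}\le3\theta^{K_0/2}.$$
By (13), its contribution is at most $Cs(n)K^{b+1}\theta^2\le C\varepsilon$.

Let $\mathcal E_2=\{V'>1/8\}$, and bound the loss by $\sum_{t<t'}|X_t-X_{t'}|$. On $\mathcal E_2$, fewer than $K$ of the $U_i$ with $i\in I_0\setminus\{t,t'\}$ are at most $1/8$. The latter event is independent of $(X_t,X_{t'})$ and has probability at most $e^{-cr}$. Since $\mathrm E|X_t-X_{t'}|=\Delta_2\le n^bs(n)$, the contribution of $\mathcal E_2$ is at most $n^{b+2}e^{-cr}s(n)$. This is at most $\varepsilon$ for $n\ge n_0(b)$.

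$3^0$. *Decomposition.* Let $\nu$ be the length of the search period; it is determined by $I_0$. Put $Y_i=(X_{r+i}-Z)_+$ and $Y^*=\max_{i\le\nu}Y_i$. Extend $(Y_i)$ to length $n$ by conditionally independent copies, and define $\sigma$ as in Proposition 2 with $B=n\varepsilon$. Let $M^{(1)}$ and $M^{(2)}$ be the maxima over $I_1$ and $I_2$.

Outside $\mathcal E_1$, an unsuccessful search ends with $X_\tau\ge Z-\varepsilon$. Also, outside $\mathcal E_1$ a steep sample has $M^{(1)}\ge Z>Z'+\varepsilon$. Hence, outside $\mathcal E_1$,
$$M_n-X_\tau\le\varepsilon+T_1+T_2+T_3,$$
with the non-negative terms
$$T_1=M_n-\max\{M^{(1)},M^{(2)}\},\qquad T_2=Y^*-Y_\sigma\mathbf 1\{\sigma\le\nu\},$$
$$T_3=(M^{(2)}-M^{(1)})_+\mathbf 1\{M^{(1)}>Z'+\varepsilon\}.$$
By (7), $\mathrm ET_1=\sum_{m=n-3r+1}^n\Delta_m/m\le C\varepsilon$. We bound $T_2$ and $T_3$ conditionally on $(U_t)_{t\in I_0}$, on the event $V'\le1/8$.

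$4^0$. *The search.* Let $i^*$ be the position of the best observation in the search period. Either $i^*Y^*\le n\varepsilon$ or $\sigma\le i^*$. Therefore
$$T_2\le Y^*\mathbf 1\{i^*Y^*\le n\varepsilon\}+\Big(\max_{\sigma<i\le\nu}Y_i-Y_\sigma\Big)_+\mathbf 1\{\sigma<\nu\}.$$
The index $i^*$ is uniform and independent of $Y^*$, so the first term has mean at most $n\varepsilon/\nu\le2\varepsilon$.

The mean of the second term is bounded by Proposition 2, applied with $w=\max\{V,1/r\}$. For $m<r$ we have $mf(m)s(m)\le(r/m)^{2b}\,rf(r)s(r)$. By (4) and (F3) we may thus take
$$\Gamma_2=(4rw)^{2b}n\varepsilon^2,\qquad\Gamma_1=\Gamma_2/s(n).$$
The resulting bound is $C(rw)^{2b+1}\varepsilon$. Since $V$ has the Beta$(K_0,r-K_0+1)$ distribution, $\mathrm E(rw)^{2b+1}\le C$.

$5^0$. *The early switch.* Put $w'=\max\{V',1/r\}$ and $l=\lfloor1/(2w')\rfloor\le r/2$. By (F1), the conditional mean of $T_3$ is at most
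$$\frac kl\int_0^1g_l(Q(u))\,\mathbf 1\{Q(u)>Z'+\varepsilon\}\,n_1(1-u)^{n_1-1}du.$$
Where the indicator is one, $u<1/8$. Then (F2) at horizon $m=\min\{n,\lfloor1/u\rfloor\}$ gives
$$g_l(Q(u))\le rg_1(Q(u))\le er\Delta_m/m\le C\varepsilon(1+nu)^{b+1}.$$
Lemma 1(ii) with $z=Z'$ gives $\mathrm E(Q(u)-M_l)_+\ge\varepsilon/2$. Hence
$$g_l(Q(u))\le C(1+nu)^{b+1}\varphi_l(Q(u)).$$

Let $n_2=\lfloor n/2\rfloor$. Since $n_1-n_2\ge n/4$,
$$(1+nu)^{b+1}n_1(1-u)^{n_1-1}\le Cn_2(1-u)^{n_2-1}.$$
By Lemma 1(i), the conditional mean of $T_3$ is therefore at most
$$C(k/l)\,\mathrm E\varphi_l(M_{n_2})\le C(k/l)D_{n_2+l}\le Ckw'f(n).$$
Finally, $\mathrm Ew'\le(K+1)/r$ and $k/r\le2\theta^{-1/2}$, while (4) at $m=n$ gives $f(n)\le\theta\varepsilon$. The contribution of $T_3$ is at most $CK\theta^{1/2}\varepsilon\le C\varepsilon$. ∎

**Proof of Theorem 1.** By Proposition 1(i), $\Delta_m(G)\le2s(m)$ on $\Sigma$. Replacing $(f,s)$ by $(2f,2s)$ only doubles $\varepsilon_n=\varepsilon_n(f,s)$. It thus suffices to treat all $G$ with $D_m\le f(m)$ and $\Delta_m\le s(m)$ for $2\le m\le n$.

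Put $r=\lfloor n\varepsilon_n/s(n)\rfloor+1$. If $r>n/200$ and $n\ge400$, then $\varepsilon_n\ge s(n)/400$, and Proposition 1(iii) suffices.

Otherwise let $\varepsilon=rs(n)/n$. For $m\ge r$ the first entry of the minimum in (2) exceeds $\varepsilon_n$. The second entry is therefore at most $\varepsilon_n\le\varepsilon$, which is (4).

Taking $m=r$ in (4) gives $r^{2b+1}\ge nf(1)/s(1)$. For $n\ge n_0$ it follows that $r\ge\max\{2,n^{1/(2b+2)}\}$, and hence $\varepsilon\le2\varepsilon_n$. Proposition 3(ii) completes the proof. ∎

**Proof of Theorem 2.** The upper bounds follow from Definition 1, Proposition 1(iii) and the proof of Theorem 1. For the lower bounds we use the two-hypothesis method.

$1^0$. *Two distributions.* There is $c_0=c_0(b)\in(0,1]$ such that, for every rate $\psi$ and all $t\ge2$, $m\ge1$,
$$c_0\,\frac tm\Big(1-\frac1{4m}\Big)^{t-1}\psi(m)\le\psi(t).$$
For $t\le m$ this is monotonicity. For $t>m$ it follows from $\psi(m)\le(t/m)^b\psi(t)$.

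Fix $n\ge2$, $1\le m\le n$ and $0<h\le c_0s(n)/2$. Put $H=c_0s(m)$ and $\eta=\min\{1,c_0f(m)/h\}$. Let $G_0$ give mass $1/(4n)$ to $h$. Let $G_1$ give mass $\eta/(4m)$ to $h$ and mass $1/(4m)$ to $H$. Both laws put their remaining mass at $0$.

By (7), $\Delta_t\le s(t)/2$ for both laws. Clearly $D_t(G_0)=0$. The rule that waits for $H$ shows that
$$D_t(G_1)\le h\,\frac{t\eta}{4m}\Big(1-\frac1{4m}\Big)^{t-1}\le f(t)/4.$$
Thus $G_0,G_1\in\Sigma(f,s)$.

$2^0$. *The minimax bound.* Given $\tau$, let $\pi_i$ be the probability that it stops at time $i$ on the input $(0,\dots,0,h)$ of length $i$. Let $\bar\pi$ be the average of $\pi_i$ over $i\le\lceil m/2\rceil$.

Under $G_0$, missing the only non-zero observation costs $h$. Under $G_1$, stopping on $h$ at such a time costs at least $H/2$ if an $H$ follows. At least $m/3$ observations remain, so an $H$ follows with probability at least $c$. Summing over $i$ gives
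$$\mathcal R_n[\tau;G_0]\ge c(1-\bar\pi)\,hm/n,\qquad\mathcal R_n[\tau;G_1]\ge c\,\bar\pi\,\eta H.\tag{14}$$
Choose
$$h=\tfrac12c_0\min\Big\{s(n),\sqrt{nf(m)s(m)/m}\Big\}.$$
Then both $hm/n$ and $\eta H$ are at least $c_0/2$ times the $m$-th term in (2). Maximizing over $m$ gives $\mathcal R_n^*[\Sigma]\ge c\,\varepsilon_n(f,s)$.

$3^0$. *The other two bounds.* With $h=c_0s(n)/2$ we have $\Delta_n(G_0)\ge cs(n)$, and Proposition 1(i) bounds the rank-based regret from below.

With $m=n$ and $h=c_0f(n)/2$ we have $\eta=1$. Lemma 1(iii), with $k=\lfloor n/2\rfloor$, $z=0$ and $y=y'=h$, gives $D_n(G_1)\ge cf(n)$.

$4^0$. *Continuous distributions.* Add to each observation an independent copy of $\kappa(1-U^{b+1})$, where $U$ is uniform and $0<\kappa\le1$. Fix one of the laws above, and let $q$ be the mass of its top atom. A perturbed observation is within $u^{b+1}$ of its right endpoint with probability at least $qu$.

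Taking $u=(\ln t)^2/t$ and using a single threshold shows that $D_t$ and $\Delta_t$ are $o(t^{-b})$, uniformly in $\kappa$. Since $s(t)\ge f(t)\ge f(1)t^{-b}$, the constraints of Definition 1 hold for all large $t$. For the finitely many other $t$, the quantities $D_t$ and $\Delta_t$ change by at most $\kappa$, and the bounds in $1^0$ have slack. So for small $\kappa$ the perturbed laws lie in $\Sigma(f,s)$.

A rule for the perturbed observations is a randomized rule for the original ones, and the two regrets differ by at most $\kappa$. Letting $\kappa\to0$ preserves all three lower bounds. ∎

**Proof of Corollary 1.** One implication follows from (1). For the other, put
$$\eta(x)=\max\Big\{\frac1x,\ \sup_m\frac{\mathcal R_m^{\rm full}[\Sigma]}{s(m)}\min\Big\{1,\frac mx\Big\}\Big\}.$$
Then $\eta\le1$, $\eta$ is non-increasing with limit zero, and $x\eta(x)$ is non-decreasing. Thus $f=\eta s$ is a rate, with $b+1$ in place of $b$, and it bounds $\mathcal R^{\rm full}_m[\Sigma]$.

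For fixed $a\in(0,1)$, splitting the maximum in (2) at $m=an$ gives
$$\varepsilon_n(f,s)/s(n)\le a+a^{-b}\sqrt{\eta(an)}.$$
Apply Theorem 1, let $n\to\infty$, and then let $a\to0$. ∎

**Proof of Corollary 2.** Denote the left side of (5) by $\gamma_0(\alpha,\beta)$, and let $f=x^{-\alpha}$, $s=x^{-\beta}$ with $\beta\le\alpha$. If $\alpha+\beta\le1$, the maximum in (2) is at $m=n$. Otherwise it is at $m\asymp n^{(1+2\beta)/(1+\alpha+\beta)}$. In both cases $\varepsilon_n\asymp n^{-\gamma_0(\alpha,\beta)}$. Necessity now follows from (1) and Theorem 1.

Conversely, since $\gamma_0(\alpha,\alpha)=\alpha$, continuity gives $\beta'\in[\beta,\alpha]$ with $\gamma_0(\alpha,\beta')=\gamma$. Let $\Sigma$ be the union of two families:

- the non-negative members of $\Sigma(x^{-\alpha},x^{-\beta'})$;
- the laws $G_0$ above with $h=c_0n^{-\beta}/2$, $n\ge2$, shifted by $-2$.

The sign of $X_1$ identifies the family. In the second family, waiting for a value above $-2$ has zero regret. By Theorem 2, the full information and minimax exponents are therefore $\alpha$ and $\gamma$. Finally, $\sup_{G\in\Sigma}\Delta_n(G)\asymp n^{-\beta}$, so Proposition 1 gives the rank exponent $\beta$. ∎

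**Proof of Corollary 3.** The rules below are scale invariant, so we normalize $\mathrm EM_n=1$. Since $\mathrm EM_m\le1$ for $m\le n$, after doubling $f$ and $s$ we have $D_m\le f(m)$ and $\Delta_m\le s(m)$ for $2\le m\le n$. Choose $r$ as in the proof of Theorem 1. If $r>n/200$, use $\rho_{n,b+1}$.

Otherwise pass over the first $r$ observations and put $\xi=2M_r$. By (7), discarding them costs at most $C\theta s(n)$. Apply $\tau(r,\,\xi s(n')r/n')$ to the remaining $n'=n-r$ observations.

If $\xi\ge1$, Proposition 3(ii) applies at horizon $n'$ with the rates $\xi f$ and $\xi s$. It bounds the conditional regret by $C\xi\theta s(n)$, and $\mathrm E\xi\le2$. If $\xi<1$, Proposition 3(i) gives the bound $C(K/\theta)^{b+1}s(n)$. Since $e^{-K}\le\theta^{K_0}$, it suffices to prove $\mathrm P\{\xi<1\}\le e^{-K}$.

Let $m=\lfloor r/K\rfloor$, which exceeds a fixed positive power of $n$ for large $n$. By (4), $n/r\le\sqrt{s(n)/f(n)}$. Hence (6) gives $s(m)\ln(n/m)\to0$, and (7) gives $\mathrm EM_m\to1$ uniformly in $G$.

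If $p(1/2)\le1/m$, then (F2) would give $\mathrm EM_m\le1/2+es(m)$, which is impossible for large $n$. So $p(1/2)>1/m$, and $\mathrm P\{\xi<1\}\le e^{-r/m}\le e^{-K}$. ∎

**Proof of Theorem 3.** Put $L=\ln(1/\delta)$ and fix $\eta\in(0,1)$.

$1^0$. *Lower bound.* Let $G_0$ give mass $1/n$ to $1-\eta$. Let $G_1$ give mass $\eta L/n$ to $1-\eta$ and mass $L/n$ to $1$. Both put their remaining mass at $0$. Then $D_n(G_0)=0$ and $D_n(G_1)\le(1-L/n)^n\le\delta$.

Let $m=\lfloor(1-\eta)n(\ln L)/L\rfloor$. Let $\bar\pi$ be the average over $i\le m$ of the probability that $\tau$ stops at $i$ on the input $(0,\dots,0,1-\eta)$. As in (14),
$$\mathcal R_n[\tau;G_0]\ge(1-\bar\pi)(1-\eta)\frac m{en},$$
$$\mathcal R_n[\tau;G_1]\ge(1-o(1))\,\bar\pi\,\eta^2\frac{mL}n\Big(1-\frac{(1+\eta)L}n\Big)^m\ge(1-o(1))\,\bar\pi\,\eta^2L^{\eta^2}\frac mn.$$
If $\bar\pi>\eta$, the second bound exceeds $m/n$ for large $L$. Otherwise the first is at least $(1-\eta)^2m/(en)$. Since $\eta$ is arbitrary, the lower bound follows.

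$2^0$. *The rule.* Put
$$r=\lceil(1+\eta)n(\ln L)/L\rceil,\qquad r'=\lceil n/L^4\rceil,\qquad k=\lceil n/L^2\rceil,\qquad h=L^{-2}.$$
Call $(r,n-k]$ the main period. Stop at the first $t$ in it with $X_t\ge M_r-h$ and $X_t>M_{r'}+h$. Failing that, stop at the first $t>n-k$ with $X_t\ge M_{r'}$, or else at $n$.

For $G\in\Sigma_{n,\delta}$ let $z=Q(L^5/n)$, and choose $y$ with $g_n(y)=L^{-4}$. Outside an event of probability $O(L^{-2})$, the following three statements hold:

- $M_n\le y+h$, by Markov's inequality;
- $M_{r'}\ge z$, since $(1-L^5/n)^{r'}\le e^{-L}$;
- one of the last $k$ observations is at least $M_{r'}$, by exchangeability.

The loss never exceeds one, so we may assume these statements. Let $\mathcal M$ be the event that the main period contains a value above $y$. Such a value is at least $M_r-h$. Thus, if $\mathcal M$ occurs and the rule does not stop in the main period, then $M_{r'}+h>y$ and the loss is at most $2h$.

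$3^0$. *Its regret.* Put $\lambda=L-\sqrt L$, and suppose first that $np(y)\ge\lambda$. Then
$$\mathrm P\{M_r\le y\}+\mathrm P(\mathcal M^c)\le e^{-\lambda r/n}+e^{-\lambda/2}=o(1/L).$$
If $M_r>y$, a stop in the main period also loses at most $2h$. So the regret is $o(1/L)$.

Now suppose that $np(y)<\lambda$. If $z+h\le y$, apply Lemma 1(iii) at horizon $n$ to the interval $[z+h,y]$, with last block of length $l=\lfloor n/(2L^5)\rfloor$. By (F1), $g_l(y)\ge L^{-9}/4$. Also $(1-\lambda/n)^n\ge e^{-\lambda}/2$ for large $L$. Therefore
$$\mathrm P\{X_t\in[z+h,y]\text{ for some }t\le n\}\le16L^9e^{\lambda}\delta=o(1/L).$$
The same bound is trivial if $z+h>y$. We may thus assume that no observation lies in this interval.

A stop in the main period then has $X_\tau>y$ and loses at most $h$. Suppose there is no such stop. The loss is at most $2h$ on $\mathcal M$. It is at most $h$ if $M_n\le y$, because then $M_n<z+h$. The remaining event, $\{M_n>y\}\cap\mathcal M^c$, has probability at most
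$$(r+k)\,p(y)\,(1-p(y))^{n-r-k}\le\frac{r+k}{e(n-r-k)}=\frac{1+\eta+o(1)}e\cdot\frac{\ln L}L.$$
Since $\eta$ is arbitrary, the proof is complete. ∎
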